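# WHEN IS ONE ESTIMATOR SECOND ORDER MINIMAX FOR SEVERAL QUADRATIC LOSSES?

Claude

*Autonomous unpublished manuscript*

We consider a $p$-variate normal mean restricted to $m\bar\Omega$, where $\Omega$ is bounded and star-shaped with respect to a ball, and let $m\to\infty$. The positive definite quadratic losses fall into disjoint convex cones, and one estimator is second order minimax throughout each cone. Under a loss from another cone, the maximum risk of any such estimator exceeds that of the raw observation by more than every multiple of $m^{-2}$. We show that each cone is polyhedral with at most $p$ facets, and has dimension $p$ only if $\Omega$ is a parallelepiped. For convex $\Omega$ the cones are described by product decompositions. Without convexity this fails for every $p\ge3$, and every relatively open polyhedral cone whose closure contains no line occurs, up to linear isomorphism, in some dimension.

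## 1. Introduction

Let $X$ be $N_p(\theta,I)$ with $p\ge2$ fixed, and let $\theta$ lie in $m\bar\Omega$. Throughout, $\Omega$ is a bounded open set which is star-shaped with respect to a ball centred at the origin. Every bounded convex neighbourhood of the origin is of this kind.

For a positive semidefinite matrix $Q$ write $|v|_Q^2=v'Qv$. The risk of an estimator $\delta$ and the minimax risk are

$$R_Q(\delta,\theta)=\mathbb E_\theta|\delta(X)-\theta|_Q^2,\qquad \rho_Q(m)=\inf_\delta\sup_{\theta\in m\bar\Omega}R_Q(\delta,\theta).$$

A family $\delta_m$ is *second order minimax* for $Q$ if its maximum risk is $\rho_Q(m)+o(m^{-2})$. For positive definite $Q$,

$$\rho_Q(m)=\operatorname{tr}Q-\frac{4\gamma(Q)}{m^2}+o(m^{-2}),\tag{1.1}$$

where $\gamma(Q)$ is the first Dirichlet eigenvalue on $\Omega$ of $-L_Q=-\sum Q_{ij}\partial_i\partial_j$. Expansions of this type are due to Levit [10], Berkhin & Levit [2] and Bickel [3].

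Subanar [16] treated weighted losses on the sphere and the cube. His two solutions differ in one striking respect. The estimator for the sphere is built from the weights, but the estimator for the cube does not involve them. We ask for which parameter sets, and for which families of matrices $Q$, a single estimator is second order minimax.

Brown [5] studied incompletely specified weights for unrestricted location parameters. Matsuda & Strawderman [12] and Matsuda [11] found estimators of mean matrices and of vector sequences which adapt to a quadratic loss. Levit [10] allowed general symmetric loss functions on an interval. On the analytic side, $\gamma(Q)$ is the first eigenvalue of a linear image of $\Omega$, and Faifman & Polterovich [8] study its minimum over images of fixed volume. Our question turns out to concern the eigenfunction instead: when do different operators $L_Q$ have the same one? We know of no earlier treatment of either the statistical or the analytic question.

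In section 2 we show that the losses with a common first eigenfunction form a cone served by one estimator. An estimator which is second order minimax for one of them has second order risk $+\infty$ under every loss outside the cone. In section 3 we prove that the cone is polyhedral of dimension at most $p$, with equality only for parallelepipeds. In section 4 we determine it for every convex $\Omega$. Section 5 shows that, for nonconvex $\Omega$ of unrestricted dimension, nothing more than polyhedrality can be said about the linear type of the cone. Section 6 returns to the sphere and the cube.

## 2. Minimax estimation under more than one loss function

The set $\Omega$ is connected, has Lipschitz boundary, and satisfies $s\bar\Omega\subset\Omega$ for $0\le s<1$. For $Q$ positive definite let $u_Q$ be the positive first eigenfunction with $\int u_Q^2=1$. It is real analytic in $\Omega$, continuous on $\bar\Omega$, and zero on $\partial\Omega$ (see [9, Chapter 8] for the boundary behaviour).

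Fix a positive definite $Q_0$, put $u=u_{Q_0}$, and define

$$\mathcal C=\mathcal C(Q_0)=\{Q\text{ positive definite}:u_Q=u\},$$

$$\mathcal F=\{A\text{ symmetric}:L_Au=-\nu(A)u\ \text{ in }\Omega\text{ for some number }\nu(A)\}.$$

The set $\mathcal F$ is a linear space. We measure the second order risk by

$$e_Q(\delta,m)=m^2\Big\{\sup_{\theta\in m\bar\Omega}R_Q(\delta,\theta)-\operatorname{tr}Q\Big\}.$$

This is zero for the estimator $X$.

**Preliminary lemmas.** The first lemma is the standard criticality property of a first eigenfunction (cf. [13]). We include the proof because it will be applied to slices of $\Omega$, which need not be regular.

LEMMA 2.1. *Let $D$ be a bounded connected open subset of a Euclidean space, on which $A$ is positive definite. Let $w\in C^\infty(D)\cap C(\bar D)$ be positive in $D$ and zero on $\partial D$, with $L_Aw=-\nu w$. Put $\mathcal LS=L_AS+2(\nabla\log w)'A\nabla S$.*

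1. *We have $w\in H_0^1(D)$ and $\int|\nabla w|_A^2=\nu\int w^2$. Thus $\nu>0$, and $w$ is a first Dirichlet eigenfunction.*
2. *If $S\in C^2(D)$ is bounded below and $\mathcal LS\le0$, then $S$ is constant.*

PROOF. The function $(w-\varepsilon)_+$ is Lipschitz with compact support in $D$. Testing the equation with it gives

$$\int_{w>\varepsilon}|\nabla w|_A^2=\nu\int w(w-\varepsilon)_+.$$

Letting $\varepsilon\to0$ proves the identity and the membership in $H_0^1$. A positive eigenfunction cannot be orthogonal to the first one, and part 1 follows.

For part 2 we may assume $S\ge1$. Let $\chi=\min\{1,(w/\varepsilon-1)_+\}$. Multiply the inequality $\operatorname{div}(w^2A\nabla S)\le0$ by $\chi^2/S$, integrate by parts, and use the Cauchy–Schwarz inequality. This gives

$$\int w^2\chi^2|\nabla\log S|_A^2\le4\int w^2|\nabla\chi|_A^2\le16\int_{\varepsilon<w<2\varepsilon}|\nabla w|_A^2.$$

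The right side tends to zero with $\varepsilon$. □

By part 1, $\mathcal C$ is the set of positive definite matrices in $\mathcal F$. It is therefore a convex cone, open in $\mathcal F$. Its closure $\bar{\mathcal C}$ is the set of positive semidefinite matrices in $\mathcal F$.

LEMMA 2.2. *If $A$ is symmetric and $L_Au/u$ is bounded above in $\Omega$, then $A\in\mathcal F$.*

PROOF. The operators $L_A$ and $L_{Q_0}$ commute, so $L_Au$ satisfies the same differential equation as $u$. Hence $S=-L_Au/u$ satisfies $\mathcal LS=0$, with $\mathcal L$ formed from $Q_0$ and $u$. By Lemma 2.1, $S$ is constant. □

LEMMA 2.3. *Let $Q$ be positive semidefinite, and let $\phi\in H_0^1(\Omega)$ with $\int\phi^2=1$. Let $f_m$ be the convolution of $\phi^2$ with the $N_p(0,m^{-2}I)$ density. Write an arbitrary estimator as $\delta(x)=x+m^{-1}\psi(x/m)$. Then*

$$e_Q(\delta,m)\ge\int|\psi-\nabla\log f_m|_Q^2f_m-4\int|\nabla\phi|_Q^2.\tag{2.1}$$

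PROOF. Give $\theta/m$ the prior density $\phi^2$. Then $X/m$ has density $f_m$, and the posterior mean is $x+m^{-1}(\nabla\log f_m)(x/m)$, as in Brown [4]. Comparing both $\delta$ and $X$ with the posterior mean, we find that the Bayes risk of $\delta$ is

$$\operatorname{tr}Q+m^{-2}\int|\psi-\nabla\log f_m|_Q^2f_m-m^{-2}\int\frac{|\nabla f_m|_Q^2}{f_m}.$$

Now $\nabla f_m$ is the convolution of $2\phi\nabla\phi$ with the normal density. By the Cauchy–Schwarz inequality, the last integral is at most $4\int|\nabla\phi|_Q^2$. □

**Losses inside and outside the cone.** The estimator in the next theorem is obtained by the dilation used in [3] and [16].

THEOREM 2.4. *Let $Q_0$ be positive definite and $\mathcal C=\mathcal C(Q_0)$.*

1. *There is a family $\delta_m$ which is second order minimax for every $Q\in\mathcal C$.*
2. *Let $\delta_m$ be any family which is second order minimax for $Q_0$. If $Q$ is positive semidefinite and $Q\notin\bar{\mathcal C}$, then $e_Q(\delta_m,m)\to+\infty$.*

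*In particular, a set of positive definite losses has a common second order minimax estimator if and only if it lies in one cone $\mathcal C(Q_0)$.*

PROOF. Step 1: Fix $0<s<1$ and put $w(x)=u(sx)$. This function is positive and smooth near $\bar\Omega$. Choose a smooth compactly supported field $\psi$ equal to $2\nabla\log w$ on an open set $U\supset\bar\Omega$, and let $\delta(x)=x+m^{-1}\psi(x/m)$. Stein's identity [15] gives

$$m^2\{R_Q(\delta,\theta)-\operatorname{tr}Q\}=\mathbb E_\theta\big[\,|\psi|_Q^2+2\operatorname{div}(Q\psi)\big](X/m).$$

For $Q\in\mathcal C$, the bracket equals $4L_Qw/w=-4s^2\gamma(Q)$ on $U$. Everywhere it is at most $C_s\operatorname{tr}Q$, where $C_s$ does not depend on $Q$. Also $P_\theta(X/m\notin U)\to0$ uniformly on $m\bar\Omega$. Letting $s=s_m\uparrow1$ slowly enough, we obtain one family with

$$\limsup_{m\to\infty} e_Q(\delta_m,m)\le-4\gamma(Q)\qquad\text{for all }Q\in\mathcal C.$$

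On the other hand, (2.1) with $\phi=u$ gives $e_Q\ge-4\gamma(Q)$ for every estimator. This proves part 1, and also (1.1).

Step 2: Let $\delta_m(x)=x+m^{-1}\psi_m(x/m)$ be second order minimax for $Q_0$. Apply (2.1) with $Q_0$ and $\phi=u$. The first integral must tend to zero. On compact subsets of $\Omega$, $f_m\to u^2$ and $\nabla f_m\to\nabla(u^2)$ uniformly. Hence

$$\psi_m\to2\nabla\log u\qquad\text{in }L^2_{\rm loc}(\Omega).\tag{2.2}$$

Step 3: Now apply (2.1) with $Q$ and with $\phi\in C_c^\infty(\Omega)$, $\int\phi^2=1$. Restrict the first integral to the compact set $\{|\phi|\ge\varepsilon\}$, on which $f_m\to\phi^2$ and $\nabla\log f_m\to2\nabla\phi/\phi$ uniformly. Use (2.2), and then let $\varepsilon\to0$. Since $\nabla\phi=0$ almost everywhere on $\{\phi=0\}$, we get

$$\begin{aligned}\liminf_{m\to\infty} e_Q(\delta_m,m)&\ge4\int|\phi\nabla\log u-\nabla\phi|_Q^2-4\int|\nabla\phi|_Q^2\\&=4\int\phi^2\big(|\nabla\log u|_Q^2+L_Q\log u\big)=4\int\phi^2\,\frac{L_Qu}{u}.\end{aligned}$$

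The density $\phi^2$ can be concentrated near any point of $\Omega$. So the lower limit is at least $4\sup_\Omega L_Qu/u$. By Lemma 2.2, this is $+\infty$ unless $Q\in\mathcal F$. □

Part 2 applies in particular to the exact minimax estimators for $Q_0$.

## 3. The cone of loss functions for a general parameter space

The singular matrices of $\bar{\mathcal C}$ impose strong conditions on $\Omega$. Let $A\in\bar{\mathcal C}$ be nonzero and singular, with kernel $K$ and range $E=K^\perp$. For a set $G\subset\mathbb R^p$ and $t\in K$, define the slice

$$G_t=\{y\in E:t+y\in G\}.$$

The operator $L_A$ differentiates only along $E$. Thus Lemma 2.1 applies to $u(t+\cdot)$ on each component of each slice $\Omega_t$, always with the same eigenvalue $\nu(A)$.

Let $H$ be the convex hull of $\bar\Omega$.

LEMMA 3.1. *There is $c=c(A)>0$ such that every nonempty slice of $\Omega$, of $\bar\Omega$ or of $H$ has volume at least $c$ in $E$.*

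PROOF. Every component of $\Omega_t$ has first eigenvalue $\nu(A)$. The Faber–Krahn inequality gives the bound for $\Omega$.

If $(\bar\Omega)_t$ is nonempty, there are nonempty slices $\Omega_{t_n}$ with $t_n\to t$. They eventually lie in any given neighbourhood of the compact set $(\bar\Omega)_t$. This gives the bound for $\bar\Omega$.

Finally, a nonempty slice of $H$ contains a convex Minkowski combination of nonempty slices of $\bar\Omega$. The Brunn–Minkowski inequality completes the proof. □

The next argument is related to the classical estimates on the singular normal vectors of a convex body [14, §2.2].

LEMMA 3.2. *Only countably many subspaces occur as kernels of matrices in $\bar{\mathcal C}$.*

PROOF. Let $\pi_H$ be the nearest point map onto $H$, and put $n(z)=z-\pi_H(z)$. Let $\mu$ be the image under $n$ of Lebesgue measure on the bounded set $\{\|n(z)\|\le1\}$. Then $\mu$ is a finite measure.

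Let $K$ be a kernel of dimension $k$, where $0<k<p$. Let $T$ be the orthogonal projection of $H$ on $K$, and put $n_T(t)=t-\pi_T(t)$ for $t\in K$. The map $n_T$ is 1-Lipschitz. It is onto $K$, since $n_T(t_0+e)=e$ whenever $t_0$ maximizes $e't$ over $T$.

If $y\in H_{\pi_T(t)}$, the point of $H$ nearest to $t+y$ is $\pi_T(t)+y$. Hence $n(t+y)=n_T(t)$. For a Borel subset $B$ of the unit ball of $K$, Fubini's theorem and Lemma 3.1 now give

$$\mu(B)\ge c\operatorname{vol}_k(n_T^{-1}B)\ge c\operatorname{vol}_k(B).$$

Two distinct $k$-dimensional subspaces meet in a set of zero $k$-volume. Therefore, for each $k$ and each integer $j\ge1$, only finitely many kernels of dimension $k$ can have $c\ge1/j$. □

THEOREM 3.3. *Let $Q_0$ be positive definite.*

1. *There are linear forms $\ell_1,\dots,\ell_f$ on $\mathcal F$, with $\dim\mathcal F\le f\le p$, such that*
$$\mathcal C=\{Q\in\mathcal F:\ell_1(Q)>0,\dots,\ell_f(Q)>0\}.$$
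2. *We have $\dim\mathcal F=p$ if and only if $\Omega$ is a parallelepiped and $Q_0=\sum_{j=1}^pv_jv_j'$ for a basis $v_1,\dots,v_p$ parallel to its edges. In that case $\mathcal C=\{\sum c_jv_jv_j':c_j>0\}$.*
3. *If $\Omega$ has $C^1$ boundary, then $\mathcal C=\{cQ_0:c>0\}$.*

PROOF. Step 1: The determinant is a nonzero homogeneous polynomial of degree $p$ on $\mathcal F$. Let $\ell_1,\dots,\ell_f$ be its distinct real linear factors, normalized by $\ell_j(Q_0)=1$. Then $f\le p$. Put

$$\mathcal P=\{Q\in\mathcal F:\ell_j(Q)>0\text{ for all }j\}.$$

Since $\mathcal C$ is connected and contains no singular matrix, $\mathcal C\subset\mathcal P$.

Suppose $Q\in\mathcal P\setminus\mathcal C$. The segment from $Q_0$ to $Q$ contains a singular positive semidefinite matrix $A\in\mathcal P$. Let $K=\ker A$ and $\mathcal F_K=\{B\in\mathcal F:BK=0\}$. The determinant vanishes on $\mathcal F_K$. If $\mathcal F_K$ were a hyperplane of $\mathcal F$, it would be the zero set of some $\ell_j$, contrary to $A\in\mathcal P$. So $\mathcal F_K+\mathbb RQ_0$ is a proper subspace of $\mathcal F$, and it contains $Q$.

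By Lemma 3.2, $\mathcal P\setminus\mathcal C$ is covered by countably many proper subspaces. Thus the open convex set $\mathcal C$ is dense in the open set $\mathcal P$, and so $\mathcal C=\mathcal P$.

If all the $\ell_j$ vanish at $B\in\mathcal F$, then $Q_0+sB$ is positive definite for every real $s$, which forces $B=0$. Hence $\dim\mathcal F\le f$.

Step 2: Suppose $\dim\mathcal F=p$. Then $f=p$, the $\ell_j$ are a basis of the dual space, and $\det=(\det Q_0)\prod\ell_j$ on $\mathcal F$. The dual basis $A_1,\dots,A_p$ lies in $\bar{\mathcal C}$ and has sum $Q_0$. Since

$$\det(Q_0+sA_j)=(1+s)\det Q_0,$$

each $A_j$ has rank one. So $A_j=v_jv_j'$ for a basis $v_1,\dots,v_p$.

In the coordinates $x=\sum t_jv_j$ we have $\partial_j^2u=-\kappa_j^2u$, where $\kappa_j^2=\nu(A_j)>0$. Let $a_j=\min_{\bar\Omega}t_j$. On a small box, $u$ is a linear combination $U$ of the $2^p$ products whose $j$th factor is $\sin\kappa_j(t_j-a_j)$ or $\cos\kappa_j(t_j-a_j)$. By analyticity $u=U$ throughout $\Omega$, and so $U=0$ on $\partial\Omega$.

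Apply Lemma 3.1 to $Q_0-A_j$. It shows that $\bar\Omega\cap\{t_j=a_j\}$, which is a subset of $\partial\Omega$, has positive $(p-1)$-volume. Hence $U$ vanishes on the whole hyperplane $t_j=a_j$, and no term of $U$ contains the $j$th cosine. This holds for every $j$, so

$$U=\text{const}\cdot\prod_j\sin\kappa_j(t_j-a_j).$$

As $\Omega$ is a component of $\{U>0\}$, it is a parallelepiped with edges parallel to the $v_j$. Conversely, on such a parallelepiped a product of sines is an eigenfunction of every $L_{v_jv_j'}$. This proves part 2.

Step 3: Suppose that $\partial\Omega$ is $C^1$ and that $B\in\mathcal F$ is not a multiple of $Q_0$. Let $\beta$ be the least eigenvalue of $Q_0^{-1}B$. Then $A=B-\beta Q_0$ is a nonzero singular element of $\bar{\mathcal C}$. Take a unit vector $e\in K=\ker A$, and put $a=\max_{\bar\Omega}e'x$.

At boundary points with $e'x=a$, the outer normal is $e$. By compactness there is $\eta>0$ such that the outer normal has positive inner product with $e$ wherever $e'x\ge a-2\eta$. Consequently $x-\eta e\in\Omega$ for every $x\in\bar\Omega$ with $e'x\ge a-\eta$.

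Let $D$ be a component of a nonempty slice $\Omega_t$ with $e't>a-\eta$. On $D$ the positive function

$$S(y)=\frac{u(t-\eta e+y)}{u(t+y)}$$

satisfies $\mathcal LS=0$, and it tends to infinity at $\partial D$. This contradicts Lemma 2.1. □

## 4. Case when the parameter space is convex

A *splitting* of $(\Omega,Q_0)$ consists of decompositions

$$\mathbb R^p=E_1\oplus\dots\oplus E_r,\qquad\Omega=\Omega_1+\dots+\Omega_r,\qquad Q_0=A_1+\dots+A_r.$$

Here $E_j\ne\{0\}$, the set $\Omega_j$ is open in $E_j$, and $A_j$ is positive semidefinite with range $E_j$. The $E_j$ need not be orthogonal. The splitting is *complete* if no pair $(\Omega_j,A_j)$ splits into two or more parts. Complete splittings exist, because $r\le p$.

An invertible linear map $\Lambda$ carries $\Omega$ to $\Lambda\Omega$ and $L_A$ to $L_{\Lambda A\Lambda'}$, and it carries splittings to splittings. In the proofs we may therefore take $Q_0=I$. The $A_j$ of a splitting are then orthogonal projections.

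We use the following consequence of Andrews & Clutterbuck [1, Theorem 1.5]. If $\Omega$ is bounded and convex and $Q_0=I$, then $V=-\log u$ satisfies

$$\nabla^2V\ge(\pi/\operatorname{diam}\Omega)^2I\qquad\text{in }\Omega.\tag{4.1}$$

The first part of the next proof shows that parallel slices are translates. This is closely related to the equality case of the Brunn–Minkowski inequality for the first eigenvalue, due to Colesanti [7]. We give a direct argument, by a computation of the kind used in constant rank theorems [6].

LEMMA 4.1. *Let $\Omega$ be convex and $Q_0=I$. Let $A\in\bar{\mathcal C}$ be nonzero and singular, with kernel $K$ and range $E$. Then $\Omega=T+D$, where $T$ is open in $K$ and $D$ is open in $E$.*

PROOF. Step 1: Write $x=t+y$ with $t\in K$ and $y\in E$. Choose orthonormal coordinates in $E$ for which $L_A=\sum\alpha_i\partial_i^2$, with $\alpha_i>0$. Let $\mathcal L=L_A-2(\nabla V)'A\nabla$, which is the operator of Lemma 2.1 on each slice.

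The equation for $u$ reads $L_AV-|\nabla V|_A^2=\nu(A)$. Differentiating it twice in a constant direction $\xi$ gives

$$\mathcal LV_{\xi\xi}=2|\nabla V_\xi|_A^2.\tag{4.2}$$

Let $W=\nabla_y^2V$, which is positive definite by (4.1). Fix $e\in K$ and define

$$S(x)=\min_{z\in E}\,(e+z)'\nabla^2V(x)(e+z)\ge0.$$

The minimum is attained at $z(x)=-W^{-1}\nabla_yV_e$.

Fix a point $x_0$. Put $\xi=e+z(x_0)$ and $g=\nabla_yV_\xi$, so that $g(x_0)=0$. Completing the square gives the identities

$$S=V_{\xi\xi}-g'W^{-1}g,\qquad z=z(x_0)-W^{-1}g.$$

At $x_0$ the right side of (4.2) is $2|g|_A^2=0$. Hence, at $x_0$,

$$\mathcal LS=-2\sum_i\alpha_i(\partial_ig)'W^{-1}(\partial_ig)=-2\sum_i\alpha_i|\partial_iz|_W^2.\tag{4.3}$$

Since $x_0$ was arbitrary, $\mathcal LS\le0$ everywhere. By Lemma 2.1, $S$ is constant on each slice. Then (4.3) shows that $z$ is constant on each slice. We write it as $z_e(t)$.

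Step 2: Let $T$ be the projection of $\Omega$ on $K$. For $t\in T$, the function $V(t+\cdot)$ has positive definite Hessian and tends to infinity at $\partial\Omega_t$. Its gradient is therefore a diffeomorphism of $\Omega_t$ onto $E$. Let $Y(t,\eta)$, $\eta\in E$, be the inverse map. Differentiating $\nabla_yV(t+Y)=\eta$ in the direction $e$ gives

$$\partial_eY=-W^{-1}\nabla_yV_e=z_e(t),$$

which does not depend on $\eta$. So $Y(t,\eta)=Y(0,\eta)+b(t)$ for a smooth map $b$ with $b(0)=0$. With $D=\Omega_0$, it follows that

$$\Omega_t=D+b(t),\qquad V(t+y)=V_1(t)+V_2(y-b(t))$$

for smooth functions $V_1$ on $T$ and $V_2$ on $D$.

Since $\Omega$ is convex, the support function of $\Omega_t$ in each direction is concave in $t$. Thus $\eta'b(t)$ is concave for every $\eta\in E$. Using both $\eta$ and $-\eta$, we get $b(t)=Zt$ for a linear map $Z$.

Step 3: The variables $t$ and $\bar y=y-Zt$ range independently over $T$ and $D$. By (4.1), both $\nabla^2V_1$ and $\nabla^2V_2$ are positive definite.

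Consider the equation $\Delta V-\|\nabla V\|^2=\gamma(I)$. The only term in it which involves both variables is $2\nabla V_2(\bar y)'Z\nabla V_1(t)$. Taking mixed derivatives gives

$$(\nabla^2V_2)\,Z\,(\nabla^2V_1)=0.$$

Hence $Z=0$. □

THEOREM 4.2. *Let $\Omega$ be convex and $Q_0$ positive definite. For any complete splitting of $(\Omega,Q_0)$,*

$$\mathcal F=\operatorname{span}\{A_1,\dots,A_r\},\qquad\mathcal C=\Big\{\sum_{j=1}^rc_jA_j:c_j>0\Big\}.$$

*In particular, if $\Omega$ is not a direct sum of two lower-dimensional sets, no estimator is second order minimax for two nonproportional positive definite losses.*

PROOF. Take $Q_0=I$ and write $x=x_1+\dots+x_r$ with $x_j\in E_j$. By Lemma 2.1, $u=\prod u_j(x_j)$, where $u_j=e^{-V_j}$ is the first eigenfunction of the Laplacian on $\Omega_j$. So every $A_j$ belongs to $\mathcal F$.

Conversely, let $B\in\mathcal F$ have blocks $B_{ij}$. Then

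$$-\nu(B)=\sum_j\frac{L_{B_{jj}}u_j}{u_j}+2\sum_{i<j}(\nabla V_i)'B_{ij}\nabla V_j.$$

Mixed differentiation in $x_i$ and $x_j$ gives $(\nabla^2V_i)B_{ij}(\nabla^2V_j)=0$. By (4.1), $B_{ij}=0$ for $i\ne j$. It follows that each $L_{B_{jj}}u_j/u_j$ is constant.

Suppose some $B_{jj}$ is not a multiple of the identity. Subtract its least eigenvalue times the identity, and apply Lemma 4.1 to $\Omega_j$. This splits $\Omega_j$ orthogonally, contrary to completeness. Hence $B\in\operatorname{span}\{A_j\}$. The last assertion follows from Theorem 2.4. □

## 5. Case when the parameter space is not convex

For $p=2$, Theorem 3.3 shows that only parallelograms allow nonproportional losses in one cone. For $p\ge3$ there are many other examples. We obtain them by bending the two ends of a cylinder.

LEMMA 5.1. *Let $G\subset\mathbb R^{p-1}$ be a bounded convex open set containing $0$, and let $B_0$ be positive definite. Let $\Phi_0$ be the positive first eigenfunction of $-L_{B_0}$ on $G$, with eigenvalue $\gamma_0$. Suppose that*

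$$L_{B_0}\Phi_1=-(\gamma_0+2)\Phi_1$$

*and that $g=\Phi_1/\Phi_0$ is Lipschitz on $G$. For small $\varepsilon\ne0$, let $h(x)$ be the root near $\pi/2$ of $\cos h+\varepsilon g(x)\cosh h=0$. Put*

$$\Omega=\{(x,y):x\in G,\ |y|<h(x)\},\qquad Q_0=B_0\oplus1.$$

*Then $\Omega$ is star-shaped with respect to a ball centred at $0$. A symmetric matrix $A$ lies in $\mathcal F$ if and only if, for one number $\nu$,*

$$(L_A+\nu)(\Phi_0\cos y)=0\quad\text{and}\quad(L_A+\nu)(\Phi_1\cosh y)=0.\tag{5.1}$$

PROOF. The function $F(y)=\cos y/\cosh y$ has negative derivative on $(0,2]$ and vanishes at $\pi/2$. Thus $h=F^{-1}(-\varepsilon g)$ differs from $\pi/2$ by $O(\varepsilon)$ and has Lipschitz constant $O(\varepsilon)$.

Let $(x,y)\in\Omega$, $x_0\in G$, $|y_0|\le1/2$ and $0\le s\le1$. For small $\varepsilon$,

$$|(1-s)y+sy_0|<h(x)-s\big(h(x)-\tfrac12\big)\le h\big((1-s)x+sx_0\big)$$

when $s<1$, and the two ends of this chain are also in strict order when $s=1$. This proves the first assertion.

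The function

$$\Phi_0\cos y+\varepsilon\Phi_1\cosh y=\Phi_0\cosh y\,\big(F(y)+\varepsilon g\big)$$

is positive in $\Omega$ and tends to zero at $\partial\Omega$. Both terms on the left are eigenfunctions of $-L_{Q_0}$ with eigenvalue $\gamma_0+1$. By Lemma 2.1, their sum is a multiple of $u$. Finally, (5.1) follows from the linear independence of $\cos y$, $\sin y$, $\cosh y$ and $\sinh y$. □

The next lemma uses weighted operators on the ball to prescribe several spectral gaps at once. Write $\mathbf 1=(1,\dots,1)'$.

LEMMA 5.2. *Let $J\ge2$, and let $d\in\mathbb R^J$ be sufficiently close to $\mathbf 1$. There is a positive diagonal matrix $B$ with the following property. On the unit ball of $\mathbb R^J$, the operator $-L_B$ has Dirichlet eigenfunctions $\phi_1,\dots,\phi_J$ with eigenvalues $\gamma(B)+d_1,\dots,\gamma(B)+d_J$, where $\phi_j$ is odd in $x_j$ and even in the other coordinates.*

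PROOF. For $B=\operatorname{diag}(\beta)$, let $\mu_j(\beta)$ be the least eigenvalue in the $j$th parity class, and let $\mu_0(\beta)=\gamma(B)$. At $\beta=\mathbf 1$ these eigenvalues are simple within their classes, and $\mu_1=\dots=\mu_J>\mu_0$. The normalized eigenfunction $\phi_0$ is then radial, and $\phi_j$ is $x_j$ times a radial function. Hence the $\mu_j$ are smooth near $\mathbf 1$. At $\mathbf 1$, first order perturbation theory and Rellich's identity give

$$\frac{\partial\mu_j}{\partial\beta_i}=\int(\partial_i\phi_j)^2=\frac12\int_{\|x\|=1}x_i^2\|\nabla\phi_j\|^2.$$

The sum of these quantities over $i$ is $\mu_j$. On the sphere, $\|\nabla\phi_0\|^2$ is constant, and $\|\nabla\phi_j\|^2$ is proportional to $x_j^2$ for $j\ge1$. So the Jacobian of $\beta\mapsto(\mu_j-\mu_0)_{j=1}^J$ at $\mathbf 1$ is

$$\frac{2\mu_1}{J+2}\,I+\Big(\frac{\mu_1}{J+2}-\frac{\mu_0}{J}\Big)\mathbf 1\mathbf 1'.$$

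Its eigenvalues are $2\mu_1/(J+2)$ and $\mu_1-\mu_0$, both positive. The map is homogeneous of degree one, so the lemma follows from the inverse function theorem. □

THEOREM 5.3.

1. *For every $p\ge3$ there are sets $\Omega$, star-shaped with respect to a ball and arbitrarily close to a cube, which are not direct sums of lower-dimensional sets, and for which*
$$\{\operatorname{diag}(q_1,\dots,q_p):q_i>0,\ q_p=4(q_1+\dots+q_{p-1})\}$$
*is one of the cones $\mathcal C(Q_0)$. This cone has dimension $p-1$.*
2. *Let $\mathcal K$ be a relatively open polyhedral cone of positive dimension whose closure contains no line. Then $\mathcal K$ is linearly isomorphic to $\mathcal C(Q_0)$ for some $p$, some $Q_0$, and some $\Omega\subset\mathbb R^p$ which is star-shaped with respect to a ball.*

PROOF. Step 1: In Lemma 5.1 take $G=(-\pi/2,\pi/2)^{p-1}$, a positive diagonal $B_0$ with trace $1/4$, and

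$$\Phi_0=\prod_{i<p}\cos x_i,\qquad\Phi_1=\prod_{i<p}\cos3x_i,\qquad g=\prod_{i<p}(2\cos2x_i-1).$$

By Theorem 4.2 applied to the cube, the first equation in (5.1) holds exactly when $A=\operatorname{diag}(q)$ and $\nu=\sum_{i\le p}q_i$. The second equation then says that $\nu=9\sum_{i<p}q_i-q_p$. This gives the stated cone.

In a direct sum of two lower-dimensional sets, segments contained in the boundary come arbitrarily close to every boundary point. Here, however, the Hessian of $h$ at $0$ is a nonzero multiple of the identity. So $\partial\Omega$ contains no segment near $(0,h(0))$, and $\Omega$ is not a direct sum.

Step 2: Taking the defining inequalities of $\mathcal K$ as coordinates, we may assume that

$$\mathcal K=\{q\in\mathbb R^r:q_i>0\text{ for all }i,\ b_j'q=0\text{ for }j=1,\dots,J\}.$$

By adding zero vectors we arrange that $J\ge2$ and $b_J=0$.

Fix a small $\tau>0$. For each $i\le r$, apply Lemma 5.2 with $d_j=1+\tau b_{ji}$. This gives a matrix $B_i$ and eigenfunctions $\phi_{i1},\dots,\phi_{iJ}$. Let $\phi_{i0}$ be the positive first eigenfunction of $-L_{B_i}$. The ratios $\phi_{ij}/\phi_{i0}$ are smooth on the closed ball, by boundary regularity and Hopf's lemma.

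Let $G$ be the product of $r$ unit balls of $\mathbb R^J$, with variables $x^{(1)},\dots,x^{(r)}$. Put

$$B(q)=q_1B_1\oplus\dots\oplus q_rB_r,\qquad\Phi_0=\prod_i\phi_{i0}(x^{(i)}),\qquad\Phi_1=\sum_{j=1}^J\prod_i\phi_{ij}(x^{(i)}).$$

The operator $-L_{B(q)}$ multiplies $\Phi_0$ by $\nu_0(q)=\sum q_i\gamma(B_i)$. It multiplies the $j$th term of $\Phi_1$ by

$$\nu_0(q)+\sum_iq_i+\tau b_j'q.$$

Choose $q^0\in\mathcal K$ with $\sum q_i^0=2$. Then Lemma 5.1 applies with $B_0=B(q^0)$.

Step 3: A ball is not a direct sum. By Theorem 4.2 applied to $G\times(-\pi/2,\pi/2)$, the first equation in (5.1) holds exactly when

$$A=B(q)\oplus q_*\quad\text{and}\quad\nu=\nu_0(q)+q_*$$

for some $q\in\mathbb R^r$ and $q_*\in\mathbb R$. The terms of $\Phi_1$ have different parities and so are linearly independent. The second equation in (5.1) is therefore equivalent to

$$2q_*=\sum_iq_i+\tau b_j'q,\qquad j=1,\dots,J.$$

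Since $b_J=0$, this means that $q_*=\frac12\sum q_i$ and $b_j'q=0$ for all $j$. Hence

$$\mathcal C(Q_0)=\Big\{B(q)\oplus\tfrac12\sum_iq_i:q\in\mathcal K\Big\},$$

which is a one-to-one linear image of $\mathcal K$. □

## 6. Application to the sphere and the cube

For the ball, Theorem 3.3 shows that every cone is a single ray. Theorem 2.4 then gives the following.

COROLLARY 6.1. *Let $\Omega$ be the unit ball of $\mathbb R^p$, $p\ge2$, and let $\delta_m$ be second order minimax for a positive definite $Q_0$. Then $e_Q(\delta_m,m)\to+\infty$ for every positive semidefinite $Q$ which is not a multiple of $Q_0$. In particular, for each coordinate $i$,*

$$m^2\Big\{\sup_{\|\theta\|\le m}\mathbb E_\theta(\delta_{m,i}-\theta_i)^2-1\Big\}\to+\infty.$$

Thus the dependence on the weights in [16] cannot be removed on the sphere. For large $m$, even the exact minimax estimator under squared error has a larger maximum risk than $X$ in every single coordinate.

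For the cube, join two indices $i\ne j$ when $(Q_0)_{ij}\ne0$. The connected components of this graph divide $Q_0$ into diagonal blocks.

COROLLARY 6.2. *Let $\Omega=(-1,1)^p$. The cone $\mathcal C(Q_0)$ consists of the matrices obtained by multiplying each of these blocks by its own positive constant. Moreover, for positive definite $Q$,*

$$\lim_{m\to\infty}m^2\{\operatorname{tr}Q-\rho_Q(m)\}\le\pi^2\operatorname{tr}Q,$$

*with equality if and only if $Q$ is diagonal.*

PROOF. In a direct sum of polytopes, each edge is parallel to one of the summands. So a cube splits only along coordinate subspaces, and the splitting into the above blocks is complete. Theorem 4.2 gives the first assertion.

The function $u_I=\prod\cos(\pi x_i/2)$ satisfies $\int|\nabla u_I|_Q^2=\frac{\pi^2}{4}\operatorname{tr}Q$. Hence $4\gamma(Q)\le\pi^2\operatorname{tr}Q$. Equality holds exactly when $u_Q=u_I$, that is, when $Q\in\mathcal C(I)$, and $\mathcal C(I)$ is the set of positive diagonal matrices. Now apply (1.1). □

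This also delimits the diagonalization in section 3 of [16]. The rotation which diagonalizes $Q$ preserves the sphere, but in general it moves the cube, and the formula for diagonal weights fails for every nondiagonal positive definite $Q$. By Theorem 3.3, the cube with its diagonal weights is, up to affine changes of coordinates, the only case among our parameter sets in which one estimator is second order minimax for $p$ linearly independent positive definite losses.
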